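# Tight bounds for online multiclass prediction on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact worst-case number of mistakes of the 1-nearest neighbor algorithm on a path with $k$ cut edges. With three or more labels, no deterministic algorithm does better. A randomized variant halves the leading term and is exactly optimal when the label set is infinite. We then obtain the same leading terms, $k\log_2(n/k)$ and $\frac k2\log_2(n/k)$, on every connected $n$-node graph, avoiding the factor of two that is lost by embedding the graph in a path. This can be done by a fast nearest neighbor rule, which also gives online routing on trees with congestion $\log_2 n+O(1)$. A second algorithm comes within $0.56k+1$ of the exact bounds for paths.

*Key words:* Online learning, prediction on graphs, nearest neighbor, online routing

## 1. Introduction

In online graph prediction, an algorithm is given a connected graph $G=(V,E)$ whose nodes carry a hidden labeling $\mathbf u:V\to L$. In round $t$, Nature presents a node $q_t$, and the algorithm guesses its label and is then told $\mathbf u(q_t)$. From then on $q_t$ is *known*, and we may assume that it is not presented again. We count the wrong guesses. For a randomized algorithm we count their expected number, with the labeling and the queries fixed in advance.

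An edge is *cut* if its ends have different labels, and $\Phi_G(\mathbf u)$ is the number of cut edges. Throughout, $n=|V|$, $m=n-1$, and $k$ is an integer with $1\le k\le m$. Logarithms are to base 2 unless a base is shown.

Herbster, Lever, and Pontil [13] analyzed the 1-nearest neighbor (1-NN) algorithm on a path with $k$ cut edges. For two labels, they proved a bound of $k\log(em/k)+1$. For arbitrary $L$, Fakcharoenphol and Kijsirikul [9] proved a bound of

$$k\log(n/k)+2k+1 .$$

Both papers treat a general graph by embedding it in a path, called a *spine*, which may double the cut. For $k\le n/2$, the resulting bound in [9] is

$$2k\log(n/k)+2k+1 .$$

We prove the following bounds for every $L$ and every labeling with at most $k$ cut edges. Here $g$ is the function that equals $\log x$ at powers of two and is linear between them.

| | Deterministic | Randomized |
|---|---|---|
| Paths (Theorems 1 and 2) | $\lfloor k\,g(m/k)\rfloor+k+1$ | $\frac k2\,g(m/k)+k+1$ |
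| All graphs, label-oblivious (Theorem 4) | $k\log(m/k)+O(k)$ | $\frac k2\log(m/k)+O(k)$ |
| All graphs (Theorem 5) | $k\log(em/k)+1$ | $\frac k2\log(3em/k)+1$ |

The first row gives the exact minimax values for all $n$ and $k$. Exactness holds for $|L|\ge3$ in the deterministic case and for infinite $L$ in the randomized case. The leading terms in all rows are optimal already for two labels.

An algorithm is *label-oblivious* if, like 1-NN, it copies the label of a known node that it selects without looking at any label. The second row cannot be obtained by a better analysis of 1-NN on a spine. To see this, take a star and any spine, choose a leaf near the middle of the spine, and label it differently from all other nodes. Query this leaf, and then, on each side, the nodes at spine distance $2^i-1$ from it, for decreasing $i$. Only one edge of the star is cut, yet 1-NN makes $2\log n-O(1)$ mistakes.

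The third row exceeds the first by less than $0.56k+1$. We do not determine the exact worst case over all graphs, but we show that in the deterministic case it can be larger than the value for paths (Theorem 6). The algorithms for paths do not need to know $k$. The other two use $k$, and in Theorem 5 this can be avoided at a cost of $\log(k(k+1))$ extra mistakes.

Section 2 deals with paths and Section 3 with general graphs. We first discuss further related work.

### 1.1. Other related work

For two labels, Cesa-Bianchi, Gentile, and Vitale [4] give an algorithm that is optimal on every tree up to a constant factor. Extensions to weighted trees and to general graphs appear in [16] and [14]. Cesa-Bianchi *et al.* [5] run 1-NN on the spine of a random spanning tree. They bound the expected number of mistakes by the resistance-weighted cut size times logarithmic factors. Theorem 5 gives a deterministic bound in the same parameter.

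The closest exact results concern other problems. Daga and Ramu [7] compute exact deterministic mistake bounds for intervals and unions of intervals, which are two-label problems on a path. Brânzei and Peres [3] show that $g(N)/2$ is the optimal expected number of mistakes with $N$ experts, one of which is perfect.

Label-oblivious prediction is tied to an online routing problem [8]. Congestion $O(\log n)$ on trees is due to Awerbuch and Azar [1] and to Chalermsook and Fakcharoenphol [6], and the spine gives $2\log n+O(1)$. Theorem 3 determines the best worst-case congestion up to an additive constant.

For algorithms that do look at labels, the leading term $k\log(m/k)$ can be obtained by running the Halving algorithm [2] over sets of edges of a spanning tree. For two labels, the deterministic algorithm of Theorem 5 is simply Halving with an Ising prior on a tree. What Theorem 5 adds in the deterministic case is that the same bound holds for any number of labels.

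## 2. Nearest neighbor algorithms on paths

Let $G$ be a path with $m$ edges. The known node whose label is copied is the *source*, and the path from the query to the source is the *route*. The 1-NN algorithm uses a closest known node as the source, breaking ties arbitrarily. The first prediction is arbitrary.

For real $x\ge1$, we can write

$$g(x)=\min_{i=0,1,2,\dots}\left(i-1+\frac{x}{2^i}\right),$$

where the minimum is attained at $i$ when $2^i\le x\le2^{i+1}$. The function $g$ is increasing and concave, and it satisfies

$$g(2x)=g(x)+1,\qquad \log x-0.087\le g(x)\le\log x .$$

In this section, $j$ is the integer with $2^j\le m/k<2^{j+1}$. Thus

$$k\,g(m/k)+k=kj+m/2^j. \tag{1}$$

We begin with the deterministic case, which is the simpler one.

**Theorem 1.** *On a path with at most $k$ cut edges, 1-NN makes at most $\lfloor k\,g(m/k)\rfloor+k+1$ mistakes. If $|L|\ge3$, every deterministic algorithm can be forced to make this many.*

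**Proof:** By (1), the bound equals $1+\lfloor m/2^j\rfloor+kj$.

Call a query *far* if it is the first one or its route has length at least $2^j$. Any two far queries are at distance at least $2^j$, because the earlier one was a candidate source for the later one. Hence there are at most $1+\lfloor m/2^j\rfloor$ far queries.

Every other mistake has a route of length less than $2^j$ that contains a cut edge. Suppose that a route $P'$ shares an edge with an earlier route $P$. Both ends of $P$ are known when $P'$ is chosen, and no interior node of $P'$ is. So the query of $P'$ lies inside $P$, and $|P'|\le|P|/2$. Each edge therefore lies on at most $j$ routes of length less than $2^j$. This accounts for at most $kj$ mistakes.

For the lower bound, write $\lfloor m/2^j\rfloor=k+r$, where $0\le r<k$. From the left end of the path, lay out $k$ consecutive blocks, $r$ with $2^{j+1}$ edges and the others with $2^j$ edges. Nature queries the $k+1$ block ends from left to right. Each receives a label that differs from both the prediction and the previous label.

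Nature then *bisects* each block. It queries the midpoint, answers with one of the two end labels that was not predicted, and continues in the half whose ends disagree. A block with $2^i$ edges yields $i$ mistakes. The answers are consistent with a labeling that has one cut edge per block and no others, and the total is $k+1+kj+r$. ∎

With two labels, Nature can alternate the labels of the block ends. This still forces the full bound on 1-NN, and at least $kj$ mistakes on any deterministic algorithm.

We now define *randomized 1-NN*. If all known nodes are on one side of the query, the source is the closest one. Otherwise, let the closest known nodes on the two sides be at distances $a$ and $b$. The one at distance $a$ is chosen with probability

$$p(a,b)=\frac12+\frac{g(b)-g(a)}4,$$

truncated to $[0,1]$. Note that $p(a,b)+p(b,a)=1$, and that $p(a,b)=0$ if $a\ge4b$. By concavity, $g(a)+g(b)\le2g((a+b)/2)=2g(a+b)-2$. Hence, for all real $a,b\ge1$,

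$$2p(a,b)\le g(a+b)-g(a). \tag{2}$$

**Theorem 2.** *On a path with at most $k$ cut edges, randomized 1-NN makes at most $B=\frac k2\,g(m/k)+k+1$ mistakes in expectation. If $L$ has at least $c\ge2$ labels, every randomized algorithm can be forced to make at least $B-\frac{k+1}{c-1}$ mistakes in expectation. In particular, $B$ is the minimax value when $L$ is infinite.*

**Proof:** For $x\ge1$, let

$$s(x)=\max\left(0,\ \frac x{2^j}-2\right),\qquad d(x)=\min_{0\le i\le j}\left(i-j-2+\frac x{2^i}\right).$$

We have $d(x)\le x/2^j-2$, with equality for $x\ge2^j$. The difference $d-g$ equals $-(j+1)$ up to $2^{j+1}$ and increases afterwards.

After the first round, the known nodes divide the path into two end pieces, possibly of length zero, and *gaps* between consecutive known nodes. An end piece of length $x$ has potential $x/2^j$. A gap of length $x$ has potential $s(x)$ if its end labels agree, and $d(x)$ if they disagree.

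The total potential starts at $m/2^j$. It never falls below $-k(j+1)$, since at most $k$ gaps have disagreeing ends. We show that each later round lowers it by at least twice the probability of a mistake. There are four cases. In the last three, the query splits a gap into parts of lengths $a$ and $b$.

*The query is in an end piece, at distance $a$ from its source.* The end piece loses $a/2^j$. The new gap has potential $s(a)\le a/2^j$ if the prediction is right, and $d(a)\le a/2^j-2$ if it is wrong.

*The ends of the gap agree.* If the query has their label, there is no mistake, and $s(a)+s(b)\le s(a+b)$. Otherwise,

$$2+d(a)+d(b)\le(a+b)/2^j-2\le s(a+b).$$

*The ends disagree and the query has a third label.* Let $i\le j$ attain the minimum in $d(a+b)$. Using the same $i$ for $d(a)$ and $d(b)$ gives

$$2+d(a)+d(b)\le d(a+b)+i-j\le d(a+b).$$

*The ends disagree and the query agrees with one of them,* say the one at distance $b$. The probability of a mistake is $p(a,b)$, so we need

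$$2p(a,b)+d(a)+s(b)\le d(a+b).$$

If $s(b)=0$, this follows from (2), because $d-g$ is nondecreasing. If $s(b)>0$, then $b>2^{j+1}$, and the left side is at most $(a+b)/2^j-2=d(a+b)$.

Including the first round, the expected number of mistakes is at most $1+\frac12\left(m/2^j+k(j+1)\right)$. By (1), this is $B$.

For the lower bound, divide the path into $k$ blocks of lengths $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$, and fix $c$ labels. Nature queries the block ends from left to right. The first label is uniform, and each later one is uniform among the $c-1$ labels other than the previous one. Each of these $k+1$ rounds is a mistake with probability at least $1-1/(c-1)$.

In a block of length $\ell\ge2$, Nature queries the node at distance $\lfloor\ell/2\rfloor$ from the left end. It answers with one of the two end labels by a fair coin, and continues in the part whose ends disagree. Since $g$ is linear between consecutive integers,

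$$\frac12+\frac{g(\lfloor\ell/2\rfloor)+g(\lceil\ell/2\rceil)}4=\frac{1+g(\ell/2)}2=\frac{g(\ell)}2 .$$

By induction, the block yields at least $g(\ell)/2$ expected mistakes. By the same linearity, these amounts sum to $\frac k2\,g(m/k)$ over the blocks. Nature's choices do not depend on the predictions, so some fixed labeling and query sequence attains the claimed bound. ∎

## 3. Prediction on general graphs

We first give the label-oblivious algorithm, which has the optimal leading term but a large second term. We then give an algorithm with a tighter bound.

### 3.1. Nearest neighbors with handicaps

We shall divide a spanning tree into paths and apply a nearest neighbor rule on each. The difficulty is that a point on one path may stand for a known node at the end of a side branch. Every route to that point then uses the branch, and 1-NN may choose the same point about $2\log n$ times. We prevent this by making older points look slightly farther away.

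We treat 1-NN and randomized 1-NN together, setting $\gamma=1$ for the former and $\gamma=\frac12$ for the latter. Given real distances $A,B\ge1$, either rule picks the candidate at distance $A$ with a probability $p$ that satisfies

$$p\le\gamma\,\bigl(g(A+B)-g(A)\bigr),\qquad\text{and}\qquad p=0\ \text{ if }A\ge4B. \tag{3}$$

For 1-NN, this holds because $A\le B$ implies $g(A+B)\ge g(A)+1$. When $\gamma=1$, all expectations below are of deterministic quantities.

Fix $N\ge1$ and let

$$\mu(\ell)=\frac{\ell}{64}\sqrt{\frac\ell N}.$$

Suppose that distinct integer points arrive one at a time in an interval of length $\Lambda$, where $1\le\Lambda\le N$. A gap is again the interval between two consecutive points. It has an *older* end and a *newer* end. The *handicap* of a point on one of its two sides is $\mu(\ell_0)$, where $\ell_0$ is the length of the first gap that it bounds on that side.

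Every point after the first is *linked* to an earlier one, as follows.

- A point outside all gaps is linked to the closest earlier point.
- Otherwise, let the point be at distance $a$ from the older end of its gap and at distance $b$ from the newer end. Let $h$ be the handicap of the older end on that side. We choose between the two ends by the nearest neighbor rule, applied to the distances $a+h$ and $b$.

**Lemma 1.** *(a) The expected number of links that pass over a given interval $[i,i+1]$ is at most $1+\gamma(\log\Lambda+2)$.*

*(b) If all other points are at distance at least $\delta$ from a point $x$, where $1\le\delta\le N$, then the expected number of later points linked to $x$ is at most $2+\gamma(\log(N/\delta)+13)$.*

**Proof:** Gaps and handicaps do not depend on the random choices. Define the *size* of a gap of length $\ell$ to be $\sigma=\ell+h$, where $h$ is the handicap of its older end.

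A gap is created when its newer end arrives, so that end has handicap $\mu(\ell)$. Gaps only shrink, so $h\ge\mu(\ell)$. When a new point splits the gap, the part at the older end gets size $a+h$, and the part at the newer end gets size $b+\mu(\ell)$. Both sizes lie between $1$ and $\sigma$.

(a) We follow the gaps that contain $[i,i+1]$. The first is created by a point outside all gaps. This contributes one link, and the gap has size at most $65\Lambda/64$. Consider a later split that changes the size from $\sigma$ to $\sigma'$, and let $p$ be the probability that its link passes over $[i,i+1]$. We compare $p$ with

$$\Delta=\gamma\,(g(\sigma)-g(\sigma'))\ge0 .$$

If $[i,i+1]$ is in the part at the older end, then $p\le\Delta$ by (3). Otherwise $\sigma'=b+\mu(\ell)\le b+\sigma/64$, and there are three cases.

- If $b\ge4\sigma/5$, then $b\ge4(a+h)$, so $p=0$.
- If $b\le\sigma/5$, then $\sigma'\le\sigma/4$, so $\Delta\ge2\gamma\ge p$.
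- Otherwise $\sigma'\le0.82\,\sigma$. The slope of $g$ to the right of $b$ is at most $2/b$, so (3) gives
$$p\le\gamma\,(g(\sigma)-g(b))\le\Delta+\gamma\,\frac{2\mu(\ell)}b\le\Delta+\gamma\,\frac{10}{64}\sqrt{\frac\sigma N}.$$

The terms $\Delta$ sum to at most $\gamma\log(65\Lambda/64)$. The sizes at which the third case occurs decrease geometrically, so its extra terms sum to at most

$$\gamma\cdot\frac{10}{64}\cdot\frac{\sqrt{65/64}}{1-\sqrt{0.82}}<1.7\,\gamma .$$

This proves (a).

(b) Consider one side of $x$, with handicap $h=\mu(\ell_0)$, where $\ell_0\ge\delta$. The first later point that becomes the neighbor of $x$ on this side contributes at most one link. From then on, $x$ is the older end of the gap on this side.

When that gap shrinks from length $\ell$ to length $a$, the new point is linked to $x$ with probability at most $\gamma(g(\ell+h)-g(a+h))$. These bounds telescope to at most

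$$\gamma\,\bigl(g(\ell_0+h)-g(1+h)\bigr)\le\gamma\left(\log\frac{\ell_0+h}h+0.087\right)\le\gamma\left(\frac12\log\frac N\delta+6.2\right),$$

since $(\ell_0+h)/h\le65\sqrt{N/\delta}$. Adding the two sides proves (b). ∎

On a tree, the route of a query is the tree path to its source. The *load* of an edge is the number of routes that contain it.

**Theorem 3.** *On any tree with $n$ nodes, every query after the first can be assigned a source online, without using labels, so that each edge has load at most $\log n+22$. With randomization, each edge has expected load at most $\frac12\log n+14$. The total running time is $O(n\log n)$ arithmetic operations.*

**Proof:** Root the tree at the first query, and let $n_x$ be the number of nodes in the subtree of $x$. We divide the nodes on the paths from the queries to the root into disjoint paths, called *legs*. The root forms a leg by itself and is its *tip*.

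For a later query $q$, let $f$ be the first node on the path from $q$ to the root that already belongs to a leg. We say that $q$ *attaches* at $f$. If $q\ne f$, the nodes that precede $f$ on this path form a new leg with tip $q$.

Let a leg consist of $x_1,\dots,x_r$, listed upwards from the tip. Its *volume* is $v=n_{x_r}$. Put $n_{x_0}=0$, and give $x_i$ the coordinate $n_{x_i}+n_{x_{i-1}}\in[0,2v]$. With $w_i=n_{x_i}-n_{x_{i-1}}\ge1$, the coordinates of $x_i$ and $x_{i+1}$ differ by $w_i+w_{i+1}$. A leg attached at $x_i$ has volume at most $w_i$. Therefore:

$(*)$ If a leg of volume $v'$ is attached at $f$, the coordinate of $f$ differs by at least $v'$ from every other coordinate on the leg of $f$.

Each leg runs its own copy of the linking rule, with $N=2n$ and $\Lambda=2v$. The points are the coordinates of its *marked* nodes. Every marked node keeps a list of queries. A tip is marked when its leg is created, and its list starts with the tip itself. When $q$ attaches at $f$, its source is chosen as follows.

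- If $f$ is marked, the source is the last query in the list of $f$.
- Otherwise we mark $f$. The linking rule returns an earlier marked node $x$ on the same leg, and the source is the first query in the list of $x$.

In both cases, $q$ is then appended to the list of $f$. The legs, marks, and lists do not depend on the random choices.

Each query in the list of a node $x$ is either $x$ itself or the tip of a leg attached at $x$. So the route of $q$ is contained in a walk with three parts, each possibly empty. The walk goes up from $q$ to $f$, along the leg from $f$ to $x$, and down from $x$ to the source. In the first case above, we take $x=f$.

Fix the edge from a non-root node to its parent. Let the leg of that node have volume $v$ and tip $q$, and be attached at $f$. We count the uses of the edge in each part.

- It lies in the first part of only one walk, that of $q$.
- By Lemma 1(a), it lies in at most $1+\gamma(\log(2v)+2)$ second parts in expectation.
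- It lies in a third part only when $q$ is taken as a source from the list of $f$. This happens at most once by the rule for marked nodes, and otherwise only through a link to $f$. By $(*)$ and Lemma 1(b), there are at most $2+\gamma(\log(2n/v)+13)$ such links in expectation.

The terms in $v$ cancel, and the sum is $5+\gamma(\log n+17)$. This gives both bounds.

Computing the subtree sizes and creating the legs takes $O(n)$ time in total. Each query also needs a constant number of operations on balanced search trees that store the marked nodes of the legs. ∎

By Theorems 1 and 2 with $k=1$, both load bounds are optimal up to an additive constant, already on a path.

**Theorem 4.** *Given a connected graph $G$ and $k$, a deterministic label-oblivious algorithm makes at most $k\log(m/k)+25k+1$ mistakes whenever $\Phi_G(\mathbf u)\le k$. A randomized one makes at most $\frac k2\log(m/k)+16k+1$ mistakes in expectation. Both use $O(|E|+n\log n)$ operations in total.*

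**Proof:** Take a rooted spanning tree and let $b=\lceil m/k\rceil$. While at least $b$ edges remain, choose a lowest node with at least $b$ edges below it. Each branch at this node has at most $b$ edges, so some of its branches together have between $b$ and $2b-1$ edges. Split them off as a piece, keeping the chosen node in the remaining tree as well. What remains at the end is the last piece.

We obtain at most $k+1$ edge-disjoint subtrees, each with at most $2b\le4m/k$ nodes. Assign every node to one piece that contains it, and apply Theorem 3 in each piece separately.

Apart from the first query in each piece, every mistake has a cut edge on its route. The deterministic algorithm thus makes at most $k+1+k(\log(4m/k)+22)$ mistakes. The randomized one makes at most $k+1+k(\frac12\log(4m/k)+14)$ in expectation. ∎

### 3.2. A tighter bound

The next algorithm keeps weights on partitions of a spanning tree rather than on labelings. A part with no known node carries an extra factor, which pays for the first query in that part whatever its label turns out to be.

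We allow a distribution $\mathcal T$ on spanning trees of $G$, given as an explicit list, and put

$$\rho=\mathbb E_{T\sim\mathcal T}\,\Phi_T(\mathbf u)\le\Phi_G(\mathbf u).$$

A single spanning tree suffices for the bounds stated in the introduction.

**Theorem 5.** *Given $\mathcal T$ and $k$, a deterministic algorithm makes at most*

$$k\log(em/k)+1$$

*mistakes whenever $\rho\le k$. A randomized algorithm makes at most*

$$\frac k2\log(3em/k)+1$$

*mistakes in expectation. If $k$ is not given, the same bounds hold for all integers $k$ with $\max(1,\rho)\le k\le m$, with an additional term $\log(k(k+1))$. Each round takes polynomially many arithmetic operations.*

**Proof:** Let $c=2$ in the deterministic case and $c=4$ in the randomized case. Put $z=k/((c-1)m)\le1$.

Draw $T$ from $\mathcal T$ and delete each of its edges independently with probability $z$. Let $X=0$ if some component of the resulting forest contains two known nodes with different labels. Otherwise let $X=c^{\nu}$, where $\nu$ is the number of components with no known node. Our potential is $W=\mathbb EX$, which the algorithm computes exactly.

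Initially, $\nu$ is one more than the number of deleted edges, so

$$W=c\,(1+(c-1)z)^m\le c\,e^k .$$

At any time, $X\ge1$ if all cut edges of $T$ are deleted. By Jensen's inequality,

$$W\ge\mathbb E\,z^{\Phi_T(\mathbf u)}\ge z^\rho\ge z^k .$$

Thus $\log_cW$ falls by at most $1+k\log_c(e/z)$ in total, which is the claimed bound in both cases. It remains to predict so that each round lowers $\log_cW$ by at least the probability of a mistake.

For a query $q$, write $W=W_*+\sum_yW_y$. Here $W_y$ is the contribution of the forests in which the component of $q$ contains a known node with label $y$, and $W_*$ is the contribution of those in which it contains no known node. If the revealed label is $y$, the new potential is

$$W_y+W_*/c\le W .$$

The deterministic algorithm predicts a label $\hat y$ that maximizes $W_{\hat y}$. If $y\ne\hat y$, then

$$W_y+W_*/2\le(W_y+W_{\hat y}+W_*)/2\le W/2,$$

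as required.

For the randomized algorithm, put

$$v_y=\frac{W_y+W_*/4}W,\qquad p_y=\max(0,\ 1+\log_4v_y).$$

The values $v_y$ of any four or fewer labels sum to at most $1$. So the number $r$ of labels with $v_y>1/4$ is at most $3$. If $r\ge1$, concavity of the logarithm gives $\sum_yp_y\le r(1-\log_4r)\le1$, and if $r=0$ the sum is zero. The algorithm can therefore predict each label $y$ with probability at least $p_y$. If $y$ is revealed, the probability of a mistake was at most $1-p_y\le\log_4(1/v_y)$, which is the fall in $\log_4W$.

If $k$ is not given, let $W^{(k)}$ be the potential above, and use

$$W=\sum_{k=1}^m\frac{e^{-k}}{k(k+1)}\,W^{(k)},$$

with the same combination for $W_y$ and $W_*$. The analysis of a round is unchanged. The initial value is at most $c$, and $W\ge(z/e)^k/(k(k+1))$ for each $k\ge\rho$ and its value of $z$. This adds $\log_c(k(k+1))$ to the bound.

Finally, we compute the contribution of one tree and one value of $z$. Root the tree at $q$ and work upwards. Within the subtree of a node $x$, let $A_x$ be the contribution of the forests in which the component of $x$ has no known node, leaving out that component's factor $c$. Let $B_x(y)$ be the contribution of those in which it has known label $y$.

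Start with $A_x=1$ if $x$ is unknown, or with $B_x(\mathbf u(x))=1$ if it is known, and with all other values zero. For each child $w$ of $x$, set

$$\alpha=z\Bigl(cA_w+\sum_yB_w(y)\Bigr)+(1-z)A_w,\qquad\beta(y)=(1-z)B_w(y).$$

Then update, in this order,

$$B_x(y)\leftarrow B_x(y)\bigl(\alpha+\beta(y)\bigr)+A_x\beta(y),\qquad A_x\leftarrow A_x\alpha .$$

At the root, the contributions to $W_*$ and $W_y$ are $cA_q$ and $B_q(y)$. Only labels that have been seen need to be stored. ∎

The distribution $\mathcal T$ lets us benefit from high connectivity. Suppose that the edges have positive rational weights $w_e$ and effective resistances $r_e$. By Kirchhoff's theorem (see [5]), the numbers $w_er_e$ are the edge probabilities of a random spanning tree, so they form a point of the spanning tree polytope. Any rational point of this polytope can be written in polynomial time as a convex combination of at most $|E|+1$ spanning trees [11]. With this $\mathcal T$, Theorem 5 holds with $\rho=\sum_{e\text{ cut}}w_er_e$, the resistance-weighted cut size, without any restriction on the range of the weights.

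The last theorem shows that the bound of Theorem 1 cannot hold unchanged on all graphs, even up to $o(k)$.

**Theorem 6.** *Let $|L|\ge3$. For every integer $t\ge1$, there is a tree with $m=62t$ edges on which every deterministic algorithm can be forced to make $16t+1$ mistakes with $k=3t$ cut edges. For these parameters, the bound of Theorem 1 is $\lfloor15.875\,t\rfloor+1$.*

**Proof:** Join a node $o$ to nodes $a$, $b$, and $c$ by paths of $11$, $11$, and $8$ edges, and attach a *tail* of $32$ edges at $a$. The tree consists of $t$ copies of this graph that share the node $a$. Nature first forces a mistake at $a$. We show that it can force $16$ more in each copy, using three cut edges.

Nature forces a mistake at $b$ with a label different from $\mathbf u(a)$. It then forces a mistake at $c$ with one of the labels $\mathbf u(a)$ and $\mathbf u(b)$. The two cases are symmetric until the tail is used, so assume that $\mathbf u(c)=\mathbf u(a)$.

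Nature will cut exactly one edge between $a$ and $b$. Starting from $b$, it forms $16$ consecutive groups of edges: the $11$ single edges up to $o$, followed by $5$ pairs. Bisecting the sequence of groups forces $4$ mistakes and leaves one group.

If that group is a single edge, then $\mathbf u(o)=\mathbf u(c)$, and Nature has forced $6$ mistakes with one cut edge. It treats the tail as two blocks of $16$ edges, as in Theorem 1, and forces $10$ more with two cut edges.

If that group is a pair, bisecting it forces one more mistake. Now $\mathbf u(o)\ne\mathbf u(c)$, and bisecting the path from $o$ to $c$ forces $3$ more. This makes $10$ mistakes with two cut edges. The tail, as a single block, yields $6$ more with one cut edge. ∎

## 4. Acknowledgments

Several ideas used here come from earlier work. Charging mistakes to cut edges on routes, and the halving of route lengths, are from [8, 9]. Counting far queries by a packing argument is in the spirit of [12]. Applying a nearest neighbor rule along the paths of a tree spanned by the known nodes follows [4, 16]. The function $g$ and the fair-coin bisection appear in [3]. The prediction probabilities $1+\log_4v$ are from [15], and from [3] for more than two labels. The weights in Theorem 5 are adapted from the random-cluster model [10].
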